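# Relay: Clustered Federated Learning under Data Drift with the Optimal Dependence on Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning trains one model per group of similar clients, and must revise both groups and models as data drifts. The guarantee for Fielding (Li et al., 2024) has an error floor linear in the cluster diameter $\Delta$, however small the drift $\delta$ is. We propose Relay, which trains each clustering before deploying it and queries sampled clients a second time after geometrically spaced delays. With the same gradient budget, and clusters of diameter at most $3\Delta$, it replaces $\Delta$ in the floor by $\delta\log^2(2+\Delta/\delta)$. The result covers convex and non-convex clients whose cluster objectives satisfy the Polyak–Łojasiewicz condition. We also prove a lower bound for all algorithms. For convex clients with enough rounds between drifts, the two bounds agree up to an absolute constant, including the squared logarithm and the condition number.

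## 1 Introduction

In federated learning, a coordinator trains models by contacting a few clients in each round. Clustered federated learning (CFL) gives each group of similar clients its own model. When client data changes, the coordinator must follow a moving partition as well as moving optima.

Li et al. (2024) analyze this problem for their system Fielding. Clients form $K$ clusters of diameter $\Delta$ in a representation space, and each moves by at most $\delta$ per drift event. A constant $\theta$ converts these distances into loss differences. Each event allows $R$ rounds of $M$ stochastic gradients with variance $\sigma^2$. For smoothness $L$, Polyak–Łojasiewicz (PL) constant $\mu$ and step size $\eta$, their argument gives the error floor

$$
\frac{L\eta}{2\mu}\cdot\frac{\sigma^2+8L\theta\Delta}{M/K}+3\theta(\Delta+\delta)\frac{Q}{1-Q},\qquad Q=(1-\eta\mu)^R. \tag{1}
$$

Their printed statement differs from (1) by a slip that we explain in Section 3.

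The two occurrences of $\Delta$ reflect two challenges. The first is **re-clustering**: moving models to new clusters may cost $\theta\Delta$, which calls for large steps. The second is **client sampling**: it adds variance $L\theta\Delta$, which calls for small steps. No step size removes both costs, even as $\delta\to0$.

We present Relay, which addresses both. Throughout, let

$$
n=RM/K,\qquad \kappa=L/\mu,\qquad \Lambda=\log_2(2+\Delta/\delta).
$$

For convex clients with $\kappa\ge4$, $\Delta\ge4\delta$, $n\ge\kappa\Lambda^2$, and $R$ at least a large constant times $\kappa\log(2M/K)$, we show that the best possible long-run error is

$$
\Theta\left(\min\left\{\frac{\sigma^2}{\mu n},\sqrt{\frac{\sigma^2\theta\delta}{\mu n}}\right\}+\frac{\kappa\,\theta\delta\,\Lambda^2}{n}\right), \tag{2}
$$

and that Relay attains it. Our general upper bound holds at every event and for every $R$, and has a non-convex version.

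## 2 Relay

### 2.1 Motivation and design choices

*A clustering ages slowly.* Its diameter grows by at most $2\delta$ per event, so it remains usable for about $\Delta/\delta$ events.

**Design choice: train first, deploy later.** New clusters are trained in the background while the old ones serve clients. The cost of re-clustering has decayed by the time of the switch.

*A client stays close to its own past.* Two members of a cluster can have squared gradient distance of order $L\theta\Delta$. For one client at two events $s$ apart, it is $O(L\theta\delta s)$. A delay of $s$ events also leaves time for $ns$ queries, so the variance of the averaged difference does not grow with $s$.

**Design choice: relay a gradient estimate through dyadic time scales.** A slow learner passes its model, a gradient estimate and stored client answers to a learner twice as fast. There are at most $\Lambda$ scales, each with at least about $1/\Lambda$ of the budget. This produces the factor $\Lambda^2$.

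### 2.2 System overview

At event $t=0,1,\dots$, client $i\in[N]$ has an objective $f_t^i$ and a representation $r_t^i$ in a metric space with distance $\rho$. These sequences are fixed in advance. The coordinator sees the current representations and has $R$ rounds of at most $M$ gradient calls, where $M/K$ is an integer. It then reports a partition into at most $K$ clusters, with a model $x_C$ for each cluster $C$.

We use the error measure of Li et al.:

$$
F_t^C=\operatorname*{avg}_{i\in C}f_t^i,\qquad
\mathrm{Err}_t=\mathbb E\sum_C\frac{|C|}{N}\Big(F_t^C(x_C)-\inf F_t^C\Big).
$$

We call the quantity in parentheses the *gap* of $x_C$. Training starts from a point $x_0$, and $E_0=\operatorname{avg}_i\big(f_0^i(x_0)-\inf f_0^i\big)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants.

### 2.3 Algorithmic framework

**Schedule.** Relay has an integer parameter $w\ge1$. *Epoch* $k\ge0$ consists of events $kw,\dots,(k+1)w-1$. Put

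$$
R_*=\min\{R,n/\Lambda\},\qquad S=\lfloor wR_*/64\rfloor .
$$

Cut each epoch into $2S$ *ticks* of $\lfloor wR/(2S)\rfloor$ rounds, leaving any remainder idle. A tick offers $b=(M/K)\lfloor wR/(2S)\rfloor$ calls per cluster.

Let $J$ be the largest nonnegative integer with $6\cdot2^Jw\delta\le\Delta$, or $-1$ if there is none. Define

$$
q_\ell=\Big\lceil\tfrac b{50}\max\{1/\Lambda,\,2^{-\ell/2}\}\Big\rceil,\qquad Z_\ell=S2^\ell q_\ell .
$$

For $0\le\ell\le J$ and $k\ge1$, *block* $(\ell,k)$ has level $\ell$ and occupies epochs $k2^\ell,\dots,(k+1)2^\ell-1$. It consists of $2S$ *phases* of $2^\ell$ ticks. If $\ell<J$ and $k\ge4$, its *parent* is $(\ell+1,\lfloor k/2\rfloor-1)$, which has already finished. Otherwise it is a *root*.

In addition, every epoch contains a *base block*: an extra level-0 root that skips step 3 below. Calls are placed within ticks by a fixed schedule.

**Algorithm 1 (one level-$\ell$ block).** Steps 2 and 3 run for each cluster.

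1. **Initialize.**
   - A root computes a farthest-first $K$-clustering. Each cluster copies the model that a uniformly random member holds in the last completed base block, or $x_0$ if there is none. We call this a *handover*. A *query* at $x$ calls a fresh uniform member $i$ and returns its stochastic gradient $G_t^i(x)$.
   - A non-root inherits its parent's clusters, model $y'$ and estimate $\hat g'$. A *query* at $x$ reads the next record $(i,g)$ received from the parent, calls the same client $i$, and returns $G_t^i(x)-g+\hat g'$.
2. **Train.** In each of the first $S$ phases, make $q_\ell$ queries per tick at the current point, and take a gradient step with their average. Call the output $y$.
3. **Measure.** In the last $S$ phases, make $5q_\ell$ calls per tick at $y$. A uniformly random subset of $Z_\ell$ of these calls are queries, and $\hat g$ is their average. The other $4Z_\ell$ go to fresh uniform members and are stored as *records* $(i,G_t^i(y))$. Shuffle the records and give half to each child.

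**Step sizes.** For non-convex clients, use $\eta=3/(\mu S)$ and output the last iterate.

For convex clients, group the steps into runs. A run of length $s$ uses $\eta=16/(\mu s)$ and outputs the average of its query points, where the next run starts. Let $s_0=\lceil a_0\kappa\rceil$ for a large absolute constant $a_0$. First make $\lfloor S/(2s_0)\rfloor$ runs of length $s_0$. Then make runs of lengths $s_0,2s_0,4s_0,\dots$ while these lengths sum to at most $S/2$. Unused phases are idle.

**Reporting.** At the end of event $t$, let $k=\lfloor(t+1)/w\rfloor-1$ be the last completed epoch. If $J\ge0$ and $k\ge1$, report the clusters and models of block $(0,k)$. Otherwise, report the last base block if $w=1$, and a fresh clustering with a handover if $w>1$.

### 2.4 Convergence

**Assumption 1.** The parameters $\theta,\Delta,\delta$ are positive, $0<\mu\le L$, and:

- (a) Each $f_t^i$ is $L$-smooth. Gradient calls are unbiased, use independent randomness, and have variance at most $\sigma^2$.
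- (b) For all indices and all $x$, $|f_t^i(x)-f_s^j(x)|\le\theta\rho(r_t^i,r_s^j)$ and $\rho(r_t^i,r_{t+1}^i)\le\delta$.
- (c) At each event, the clients admit a partition into $K$ sets of diameter at most $\Delta$.
- (d) Whenever a cluster $C$ is trained at event $t$, $F=F_t^C$ has a minimizer and $\|\nabla F\|^2\ge2\mu(F-\min F)$.

Part (d) is automatic for $\mu$-strongly convex clients. Li et al. state PL for individual clients, but their proof applies it to cluster averages. It also uses (b) across events, and uses convexity when averaging models. Our convex case therefore has the hypotheses of their proof.

**Theorem 1.** There are absolute constants $a,c>0$ such that the following holds under Assumption 1 whenever $wR_*\ge a\kappa$.

- For convex clients, put $\chi=1$ and $\gamma=e^{-cwR_*/\kappa}$.
- For general clients, assume also $nw\ge a\kappa^3$, and put $\chi=\kappa$ and $\gamma=1/8$.

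Relay makes at most $M$ calls per round, reports clusters of diameter at most $3\Delta$, and satisfies, for every $t\ge0$,

$$
\mathrm{Err}_t\lesssim\gamma^{\lfloor t/(4w)\rfloor}E_0+\frac{\chi\sigma^2}{\mu nw}
+\theta\Big(\delta+\frac{\Delta}{t+1}\Big)\Big(w-1+\gamma w+\frac{\chi\kappa\Lambda^2}{n}\Big).
$$

The linear dependence on $\Delta$ is now a transient, dominated by $\delta$ after $\Delta/\delta$ events. Tuning $w$ gives the floor.

**Corollary 2.** For convex clients and a suitable $w$,

$$
\limsup_{t\to\infty}\mathrm{Err}_t\lesssim\min\left\{\frac{\sigma^2}{\mu n},\sqrt{\frac{\sigma^2\theta\delta}{\mu n}}\right\}+\frac{\kappa\theta\delta\Lambda^2}{n}+\frac{\theta\delta}{e^{cR/\kappa}-1}. \tag{3}
$$

For general clients and a suitable $w$,

$$
\limsup_{t\to\infty}\mathrm{Err}_t\lesssim\sqrt{\frac{\kappa\sigma^2\theta\delta}{\mu n}}+\theta\delta\Big(1+\frac\kappa R+\frac{\kappa^3+\kappa^2\Lambda^2}{n}\Big).
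$$

Both bounds hold uniformly over instances with the same parameters and bounded $E_0$.

Appendix A contains the proofs.

## 3 Evaluation

Our evaluation is analytical. We compare Relay first with Fielding and then with all algorithms.

### 3.1 Comparison with Fielding

The floor (1) is at least $\theta\Delta\min\{1,\kappa^2/n\}$ for every $\eta\le1/L$. Indeed, if $\eta\mu R\le1/2$, then $Q\ge1/2$. Otherwise its first term is at least $2\kappa^2\theta\Delta/n$. In contrast, both bounds of Corollary 2 tend to zero with $\delta$ at a fixed budget.

The arXiv version of Li et al. prints $L\eta/(2\mu)$ in place of the factor $1/(1-Q)$ in (1). Their recursion adds $3\theta(\Delta+\delta)Q$ per event and contracts by $Q$, which gives (1). The printed floor vanishes as $\eta\to0$, which the next theorem rules out.

### 3.2 Optimality

**Theorem 3.** Let $\kappa\ge4$, and put

$$
w_0=\lceil\kappa\Lambda^2/n\rceil,\qquad H=\max\Big\{0,\Big\lfloor\log_4\frac{\Delta}{\delta w_0}\Big\rfloor\Big\}.
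$$

Consider any randomized algorithm in the model of Section 2.2 whose clusters have diameter at most some fixed $\bar\Delta<\infty$. For every $T$, there are an instance of Assumption 1 with $\mu$-strongly convex clients and $E_0=0$, and an event $t\ge T$, such that

$$
\mathrm{Err}_t\gtrsim\min\left\{\frac{\sigma^2}{\mu n},\sqrt{\frac{\sigma^2\theta\delta}{\mu n}}\right\}+\frac{\kappa\theta\delta H^2}{n}.
$$

The instance chooses the dimension and the number of clients, neither of which appears in the upper bound.

If $n\ge\kappa\Lambda^2$ and $\Delta\ge4\delta$, then $H\gtrsim\Lambda$. If $z=cR/\kappa\ge2\ln(2M/K)$, then $e^z-1\ge zM/K$, so the last term of (3) is $O(\kappa\theta\delta/n)$. Together these facts prove (2).

### 3.3 Sensitivity to the PL assumption

Assumption 1(d) cannot be replaced by its client-wise version.

**Proposition 4.** Suppose only the individual clients are required to be $\mu$-PL, and $\kappa$ exceeds an absolute constant. For every algorithm and every $t$, some instance with $K=1$, no drift, no noise and $E_0\lesssim\theta\Delta$ has $\mathrm{Err}_t\gtrsim\theta\Delta$.

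Appendix B proves both lower bounds.

## 4 Related works

**Clustered FL.** The closest work is Li et al. (2024), from which we take the model, the error measure and Lemma 5(a). Lemma 5(b) is a randomized version of their re-clustering lemma. IFCA (Ghosh et al., 2020) treats static clusters. FedDrift (Jothimurugesan et al., 2023) casts drift adaptation as time-varying clustering.

**Optimization under drift.** Besbes et al. (2015) obtain square-root rates for strongly convex losses with bounded variation in function values. The $\sigma$-term in (2) is of this known type. Cutler et al. (2023) track drifting minimizers. Treating client sampling as oracle noise of variance $L\theta\Delta$ in such single-stream bounds leaves a polynomial dependence on $\Delta$.

Dorn et al. (2026) give upper and lower bounds for federated tracking with client-specific windows. They contact every client and track one objective, so neither client sampling nor re-clustering arises. To our knowledge, the term $\kappa\theta\delta\Lambda^2/n$ is new, both as an upper bound and as a lower bound.

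**Variance reduction.** Our queries are SVRG control variates (Johnson and Zhang, 2013). Hierarchies of corrections appear in multilevel Monte Carlo (Giles, 2008), nested variance reduction (Zhou et al., 2018) and the binary trees of Asi et al. (2021), all for static targets. Revisiting sampled units to estimate change is classical in surveys (Patterson, 1950). The doubling runs follow Hazan and Kale (2014).

**Lower-bound techniques.** We use the van Trees argument (Gill and Levit, 1995) with a bound on the trace of the Fisher information, as do Barnes et al. (2020). Applying Prékopa–Leindler to a strongly convex potential follows Bobkov and Ledoux (2000). Dorn et al. assign different time scales to different clients, whereas our hard instance superposes all scales within each client.

## 5 Conclusion

Under persistent drift, heterogeneity within clusters need only cost a squared logarithm, and this cost is unavoidable. Relay achieves it by delaying deployment and revisiting clients at dyadic time scales.

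**Limitations.** Relay needs the problem parameters, must be able to recall a sampled client, and stores up to $O(MR\Delta/\delta)$ records. Its clusters may be a constant factor wider than optimal ones. As in the analysis of Li et al., clients return single gradients rather than taking local steps. We do not claim that the last term of (3) or the non-convex bound is optimal, and we report no experiments.

## A Proof of convergence

Write $\varepsilon=\theta\delta$, $h=\theta\Delta$ and $\varepsilon_t=\varepsilon+h/(t+1)$. The gap of a fixed model on a fixed cluster changes by at most $2\varepsilon$ per event. We fix $a_0$ first, then $c$, and finally $a$, large enough in particular that $\gamma\le1/8$. Until Corollary 2, hidden constants do not depend on $a$.

We use four standard facts.

- Farthest-first clustering has diameter at most twice the optimum, hence at most $2\Delta$ (Gonzalez, 1985).
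- A smooth $\mu$-PL function satisfies $F(x)-\min F\ge\frac\mu2\operatorname{dist}(x,\arg\min F)^2$ (Karimi et al., 2016).
- If the $f^i$ are convex and $L$-smooth and $x^*$ minimizes their average $F$, then $\operatorname{avg}_i\|\nabla f^i(x)-\nabla f^i(x^*)\|^2\le2L(F(x)-F(x^*))$ (Johnson and Zhang, 2013).
- The mean of $q$ vectors drawn without replacement from a list of diameter $\varrho$ has variance at most $\varrho^2/q$.

**The schedule is feasible.** We have $b\ge nw/(4S)\ge16\Lambda$ and $\max\{J,0\}+1\le\Lambda$. The number of calls per cluster in a tick is therefore at most

$$
6\sum_{\ell=0}^{\max\{J,0\}}q_\ell\le6\Lambda+\frac{6b}{50}\Big(1+\frac1{1-2^{-1/2}}\Big)\le b .
$$

The definition of $q_\ell$ gives $q_{\ell+1}\le q_\ell\le2q_{\ell+1}$, and

$$
Z_\ell\le Z_{\ell+1}\le2Z_\ell,\qquad Z_\ell\ge\frac{nw}{200}\max\Big\{\frac{2^\ell}\Lambda,2^{\ell/2}\Big\}\ge\frac{a\chi^2\kappa}{200}. \tag{4}
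$$

A level-$\ell$ child receives $2Z_{\ell+1}$ records and reads at most $2Z_\ell$, so it never runs out.

**Lemma 5.**

- (a) If $f,g$ are $L$-smooth and $|f-g|\le\zeta$ everywhere, then $\|\nabla f-\nabla g\|^2\le8L\zeta$ everywhere.
- (b) A handover between clusterings of current diameters $\Delta_1,\Delta_2$ increases the expected weighted gap by at most $2\theta(\Delta_1+\Delta_2)$.

*Proof.* (a) A gradient step of size $1/(2L)$ decreases $f-g$ by at least $\|\nabla f-\nabla g\|^2/(4L)$. This decrease is at most $2\zeta$.

(b) The old and new cluster objectives of client $i$ are within $\theta\Delta_1$ and $\theta\Delta_2$ of $f_t^i$. Hence the two gaps of its old model differ by at most $2\theta(\Delta_1+\Delta_2)$. Averaging these two gaps over all $i$ gives the old weighted gap and the expected new one. ∎

Now fix a level-$\ell$ block and one of its clusters, and drop the superscript $C$. Put

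$$
Z=Z_\ell,\qquad D=\varepsilon w2^\ell,\qquad D^-=\varepsilon(w2^\ell-1).
$$

Let $f^i$, $F$ and $e(\cdot)$ be the client objectives, cluster objective and gap at the block's last event. Let $\bar g$ be the average of $\nabla F_\tau(y)$ over the events $\tau$ of its $4Z$ records. We track

$$
u=\mathbb E\,e(y),\qquad v=\mathbb E\|\hat g-\bar g\|^2/\mu .
$$

Primes denote the parent's quantities, and $\Gamma(x)=\operatorname{avg}_i\|\nabla f^i(x)-\nabla f^i(y')\|^2$.

In the analysis, the *history* contains only the block's ancestors and the block itself. The client and value of a record, and its place in the shuffle, are revealed only when it is read.

**Lemma 6.** Let $g$ average $q$ queries at $x$, made at events $\tau_1,\dots,\tau_q$, where $x$ and these events are determined by the history. Put $\tilde F=\operatorname{avg}_zF_{\tau_z}$. Given the history, $g$ has mean $\nabla\tilde F(x)+B$ and variance $V$, where for a non-root

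$$
\mathbb E\|B\|^2\lesssim\mu v'+LD/Z,\qquad V\lesssim(\sigma^2+LD+\Gamma(x))/q .
$$

For a root, $B=0$ and $V\lesssim(\sigma^2+Lh+LD^-)/q$.

*Proof.* During a root block, the objectives in a cluster differ by at most $2h+2D^-$. Lemma 5(a) gives the claim.

A non-root and its parent lie within $4\cdot2^\ell$ consecutive epochs. By Lemma 5(a), changing the event index within this period changes any gradient by $O(\sqrt{LD})$.

Let $U$ be the set of the parent's records that this block has not read, including those given to its sibling. Their clients are independent and uniform, their noises are independent, and the next $q$ records form a uniform sample from $U$. Hence $B=\hat g'-\bar g'_U$, where $\bar g'_U$ averages $\nabla F_\tau(y')$ over $U$. Since $U$ is a uniform subset of size at least $Z$,

$$
\mathbb E\|\bar g'_U-\bar g'\|^2\lesssim LD/Z. \tag{5}
$$

This bounds $B$. Given which records are drawn, the queries are independent, each with variance $O(\sigma^2+LD+\Gamma(x))$. The draw itself adds variance $O(LD/q)$ to their average. ∎

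The next lemma describes one relay step. The coefficient of the leading $v'$ in (7) is exactly one, so estimation errors add across levels.

**Lemma 7.** A non-root satisfies

$$
u\le\gamma u'+O\Big(\gamma D+D^-+v'+\frac{\chi\sigma^2}{\mu Z}+\frac{\chi^2\kappa}{Z}(u'+D)\Big), \tag{6}
$$

$$
v\le v'+O\Big(\frac{\sigma^2}{\mu Z}+\frac{\chi\kappa}{Z}(u'+v'+D)\Big). \tag{7}
$$

A root with initial expected gap $u_{\rm in}$ satisfies

$$
u\le\gamma u_{\rm in}+O\Big(D^-+\frac{\chi(\sigma^2+Lh)}{\mu Z}\Big),\qquad v\lesssim\frac{\sigma^2+Lh+LD}{\mu Z}. \tag{8}
$$

*Proof.* We first treat a non-root. At any event of the block, the expected gap of $y'$ is at most $u'+O(D)$. Each training step uses $q=Z/S$ queries.

**Convex training.** Let $p$ be the minimizer of $F$ nearest to $x$, and write $\operatorname{dist}(x)=\|x-p\|$. The function $\tilde F$ is convex, $L$-smooth and within $D^-$ of $F$, so

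$$
\langle\nabla\tilde F(x),x-p\rangle\ge e(x)-2D^-,\qquad\|\nabla\tilde F(x)\|^2\le2L(e(x)+2D^-).
$$

The standard facts give

$$
2\|B\|\operatorname{dist}(x)\le e(x)/2+4\|B\|^2/\mu,\qquad \Gamma(x)\le4L(e(x)+e(y')).
$$

Expand $\|x-\eta g-p\|^2$. Since $\eta L\le16/a_0$ is small, conditionally on the history,

$$
\mathbb E\operatorname{dist}(x-\eta g)^2\le\operatorname{dist}(x)^2-\eta e(x)+O(\eta)\Big(D^-+\frac{\|B\|^2}\mu\Big)+O\Big(\frac{\eta^2}q\Big)\big(\sigma^2+LD+Le(y')\big).
$$

Sum over a run of length $s$, divide by $\eta s=16/\mu$, and use convexity and $\operatorname{dist}^2\le2e/\mu$. The expected output gap is at most $1/8$ of the expected input gap, plus

$$
O\Big(D^-+v'+\frac{\sigma^2+L(D+u')}{\mu sq}\Big).
$$

The last run has length at least $S/8$, and the run $i$ places before it has length at least $2^{-i}S/8$. Since $\sum_i8^{-i}2^i<\infty$, the accumulated error has the same form with $sq$ replaced by $Z$. The total contraction factor is at most $8^{-\lfloor S/(2s_0)\rfloor}\le\gamma$ for small $c$. This proves (6).

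**Non-convex training.** Denote the iterates by $y_0=y',\dots,y_S=y$. For $s<S$, let $\tau_s$ be the event in which phase $s$ starts, and let $\tau_S$ be the block's last event. Let $e_s$ be the expected gap of $y_s$ at $\tau_s$.

By Lemmas 5 and 6, the direction of step $s$ has conditional mean $\nabla F_{\tau_s}(y_s)+\tilde B_s$, where

$$
\|\tilde B_s\|^2\le2\|B_s\|^2+16L\varepsilon(\tau_{s+1}-\tau_s).
$$

As $\eta\le1/L$, smoothness gives

$$
e_{s+1}\le e_s-\frac\eta2\mathbb E\|\nabla F_{\tau_s}(y_s)\|^2+\zeta_s,\qquad
\zeta_s=\frac\eta2\mathbb E\|\tilde B_s\|^2+\frac{L\eta^2}2\mathbb EV_s+2\varepsilon(\tau_{s+1}-\tau_s).
$$

Put $\zeta=\sum_s\zeta_s$ and $Y=\max_s\mathbb E\|y_s-y'\|^2$. The latter is finite because gradients are Lipschitz and variances are bounded. Using $\Gamma(x)\le L^2\|x-y'\|^2$ and $\eta S=3/\mu$,

$$
\zeta\lesssim D^-+v'+\frac{\kappa\sigma^2}{\mu Z}+\frac{\kappa^2D}Z+\frac{\kappa^3}Z\mu Y. \tag{9}
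$$

The descent inequality and PL give $u\le e_0/8+\zeta$. Telescoping it instead gives $\eta\sum_s\mathbb E\|\nabla F_{\tau_s}(y_s)\|^2\le2(e_0+\zeta)$. Splitting each step into its conditional mean and a martingale difference, we get

$$
Y\le2\eta^2S\sum_s\mathbb E\|\nabla F_{\tau_s}(y_s)+\tilde B_s\|^2+2\eta^2\sum_s\mathbb EV_s\lesssim\frac{e_0+\zeta}\mu .
$$

By (4), $\kappa^3/Z\le200/a$, so the last term of (9) can be absorbed. Thus

$$
\mu Y\lesssim u'+v'+D+\kappa\sigma^2/(\mu Z).
$$

Substituting this into (9) proves (6).

**Measurement.** In both cases, the bounds above give

$$
\mathbb E\,\Gamma(y)\lesssim\chi L\big(u'+v'+D+\chi\sigma^2/(\mu Z)\big).
$$

Write $\hat g-\bar g=(\hat g'-\bar g')+\xi$, where

$$
\xi=(\text{mean of the $Z$ new answers}-\bar g)-(\text{mean of the $Z$ records read}-\bar g').
$$

Given the history at the end of training, the mean of the new answers and $\bar g$ have the same expectation, namely the average of $\nabla F_\tau(y)$ over all $5Z$ calls. Given the history at the end of the parent, the records read during measurement have expectation $\bar g'$. So $\xi$ is centered given the latter history, which determines $\hat g'-\bar g'$. Therefore

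$$
v=v'+\mathbb E\|\xi\|^2/\mu .
$$

The vector $\xi$ is a sum of three parts: the fluctuation in Lemma 6 with $q=Z$, the deviation in (5), and the difference between the averages of $\nabla F_\tau(y)$ over the random $Z$ calls and over their complement. The last part has second moment $O(LD/Z)$. Hence

$$
\mathbb E\|\xi\|^2\lesssim(\sigma^2+LD+\mathbb E\,\Gamma(y))/Z .
$$

Since $\chi^2\kappa\lesssim Z$, this proves (7).

**Roots.** Repeat the same computations with $B=0$ and the root variance from Lemma 6. The terms involving $v'$ and $\Gamma$ disappear. The term $\chi\kappa D^-/Z$ is $O(D^-)$, which gives (8). ∎

**Proof of Theorem 1.** The inequalities of Lemma 7 are linear, so they also hold after averaging over clusters with weights $|C|/N$. We use these averages from now on.

**Base blocks.** Let $U_k$ be the expected weighted gap at the end of base block $k$, and set $U_{-1}=E_0$. By Lemma 5(b), a root following base block $k$ has $u_{\rm in}\le U_k+O(h+\varepsilon w)$. Iterating (8) gives

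$$
U_k\lesssim\gamma^{k+1}E_0+\gamma(h+\varepsilon w)+\varepsilon(w-1)+\frac{\chi(\sigma^2+Lh)}{\mu nw}. \tag{10}
$$

Suppose the report at event $t$ uses the fallback rule. Then $t<2w$ or $\Delta<6w\delta$, so $h\lesssim w\varepsilon_t$. The reported clustering is fresh and has diameter at most $2\Delta$. If $w=1$, (10) proves the claim. If $w>1$, the delay and the handover add $O(h+\varepsilon w)=O((w-1)\varepsilon_t)$, and the claim again follows.

**The chain of ancestors.** Otherwise the report comes from a block $(0,k)$. Let its chain of ancestors be $(\ell,k_\ell)$, ending in a root at level $j$. Induction gives $k_\ell+2=\lfloor(k+2)/2^\ell\rfloor$, so

$$
t+1\le(k_j+3)2^jw .
$$

This has three consequences.

- The clustering is at most $3\cdot2^Jw$ events old. Its diameter is at most $2\Delta+6\cdot2^Jw\delta\le3\Delta$.
- Since $k_j\ge1$, the root starts at epoch $k_j2^j\ge t/(4w)$.
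- With $\bar D_\ell=\varepsilon_tw2^\ell$, we have $h\lesssim\bar D_j$. For $j=J$ this follows from the maximality of $J$. For $j<J$ it follows from $k_j\le3$.

Put $z_\ell=\chi\kappa/Z_\ell$ and

$$
\Psi=\gamma^{\lfloor t/(4w)\rfloor}E_0+\frac{\chi\sigma^2}{\mu nw}+\frac{\chi\kappa\Lambda^2\varepsilon_t}n .
$$

By (4), with sums over $0\le\ell\le j$,

$$
z_\ell\le2z_{\ell+1},\qquad\chi\sum_\ell z_\ell\lesssim\frac1a,\qquad\sum_\ell\Big(z_\ell\bar D_\ell+\frac{\chi\sigma^2}{\mu Z_\ell}\Big)\lesssim\Psi. \tag{11}
$$

Index $u$ and $v$ by level along the chain. By (10), the root has $u_{\rm in}\lesssim\Psi+\bar D_j$. Then (8) gives

$$
u_j\lesssim\Psi+\gamma\bar D_j+\varepsilon(w2^j-1),\qquad v_j\lesssim\Psi .
$$

This finishes the proof if $j=0$.

**Descending the chain.** For large $a$, Lemma 7 provides an absolute constant $A$ such that, for $\ell<j$,

$$
\begin{aligned}
u_\ell&\le u_{\ell+1}/4+A\big(\bar D_\ell+v_{\ell+1}+\chi\sigma^2/(\mu Z_\ell)\big),\\
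v_\ell&\le v_{\ell+1}+A\big(\sigma^2/(\mu Z_\ell)+z_\ell(u_{\ell+1}+v_{\ell+1}+\bar D_\ell)\big).
\end{aligned}
$$

Let $\Phi_\ell=v_\ell+4Az_\ell u_\ell$. In the resulting bound on $\Phi_\ell$, the coefficient of $u_{\ell+1}$ is $2Az_\ell\le4Az_{\ell+1}$. Thus

$$
\Phi_\ell\le(1+O(z_\ell))\Phi_{\ell+1}+O\big(z_\ell\bar D_\ell+\sigma^2/(\mu Z_\ell)\big).
$$

Since $\Phi_j\lesssim\Psi$, (11) gives $v_\ell\lesssim\Psi$ at every level. Unrolling the inequality for $u_\ell$ now yields

$$
u_1\lesssim\sum_{\ell=1}^j4^{1-\ell}(\bar D_\ell+\Psi)\lesssim\bar D_0+\Psi .
$$

Finally, (6) at level 0 gives

$$
u_0\lesssim\Psi+\varepsilon(w-1)+(\gamma+\chi z_0)\bar D_0 .
$$

The term $\chi z_0\bar D_0$ is $O(\Psi)$ in the convex case and $O(\gamma\bar D_0)$ in the general case. The reporting delay adds at most $2\varepsilon(w-1)$. ∎

**Proof of Corollary 2.** In the convex case, take

$$
w=\lceil\max\{w_1,w_2\}\rceil,\qquad w_1=a\kappa/R_*,\qquad w_2=\sigma/\sqrt{\mu n\varepsilon}.
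$$

Then $\sigma^2/(\mu nw)$ is at most the minimum in (3).

If $w=1$, then $w-1+\gamma w\le1/(e^{cR_*/\kappa}-1)$. If $w>1$, then $w-1+\gamma w\le4\max\{w_1,w_2\}$, and this maximum exceeds 1. When $w_1>1$, we have $w_1\lesssim1/(e^{cR_*/\kappa}-1)$. When $w_2>1$, $\varepsilon w_2$ equals the minimum in (3). To conclude, use

$$
\frac1{e^{cR_*/\kappa}-1}\le\frac1{e^{cR/\kappa}-1}+\frac{\kappa\Lambda}{cn}.
$$

In the general case, substitute $w=\lceil\max\{w_1,\,a\kappa^3/n,\,\sqrt\kappa\,w_2\}\rceil$ into Theorem 1. ∎

## B Proof of the lower bounds

We keep $\varepsilon=\theta\delta$ and $h=\theta\Delta$. Other auxiliary notation is local to this appendix.

In the main construction, each gradient call reveals one exact linear measurement of a client's hidden coefficients. We first bound what such a measurement reveals about their mean. We use the Prékopa–Leindler inequality: if nonnegative measurable functions on a Euclidean space satisfy $f_0(\frac{z+z'}2)\ge\sqrt{f_1(z)f_2(z')}$ for all $z,z'$, then $\int f_0\ge\sqrt{\int f_1\int f_2}$.

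**Lemma 8.** Let $\xi$ have bounded support and density $e^{-U}$ on a Euclidean affine space, where $U-\frac12\|\cdot\|^2$ is convex and may take the value $+\infty$. For every linear functional $Y$ of $\xi$,

$$
\mathbb E\big\|\mathbb E[\xi\mid Y]-\mathbb E\xi\big\|^2\le6 .
$$

*Proof.* We may assume that $Y$ is a coordinate. Let $\varphi(y)$ be the integral of $e^{-U}$ over the slice $Y=y$. For $y,y'$ with $\varphi(y)\varphi(y')>0$, put $b=\mathbb E[\xi\mid Y=y]-\mathbb E[\xi\mid Y=y']$.

Take $z,z'$ in the two slices. Strong convexity and $\|z-z'\|^2\ge2\langle b,z-z'\rangle-\|b\|^2$ give

$$
e^{-U((z+z')/2)}\ge e^{-\|b\|^2/8}\sqrt{e^{-U(z)+\langle b,z\rangle/2}\;e^{-U(z')-\langle b,z'\rangle/2}} .
$$

Apply Prékopa–Leindler on the slices (trivially, if they are points), and then Jensen's inequality within each slice:

$$
\varphi\Big(\frac{y+y'}2\Big)\ge e^{\|b\|^2/8}\sqrt{\varphi(y)\varphi(y')}. \tag{12}
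$$

Dropping the exponential and integrating in $y$ gives $\sqrt{\varphi(y')}\int\sqrt\varphi\le2$ for every $y'$. For independent $y,y'\sim\varphi$, (12) therefore gives

$$
\mathbb Ee^{\|b\|^2/8}\le(\sup\varphi)\Big(\int\sqrt\varphi\Big)^2\le4 .
$$

The required variance is $\frac12\mathbb E\|b\|^2\le4\ln4<6$. ∎

**Proof of Theorem 3.** It suffices to prove each term separately. Translate so that $x_0=0$. We draw the instance at random and bound the error averaged over a window $T\le t<T+P$. We may fix the algorithm's random seed.

Both constructions have $K$ equal groups at mutual distance greater than $\bar\Delta$. The reported clusters must then be exactly these groups.

Fix a smooth function $\beta$ with $\beta(z)=z$ on $[-1,1]$ and $\beta=0$ outside $[-2,2]$. Let $\psi$ vanish outside $[0,1]$ and interpolate the values $0,1,-2,1,0$ linearly at $0,\frac14,\frac12,\frac34,1$. Let $\alpha>0$ be a small absolute constant.

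**The instance for the heterogeneity term.** Assume $H\ge1$ and use exact gradients. Put

$$
d=\lceil\kappa H\rceil,\qquad r=\sqrt{\varepsilon w_0/L},\qquad P_\ell=w_04^{\ell+1},\qquad P=w_04^H\le\Delta/\delta .
$$

For $0\le\ell<H$ and $0\le k<P/P_\ell$, let $\psi_{\ell k}(t)=\psi((t-T)/P_\ell-k)$.

These sequences are orthogonal on the window. Each has zero sum and is symmetric, so it is orthogonal to affine sequences, and every coarser sequence is affine on its support. Sequences of the same level are never nonzero together. Also $\sum_t\psi_{\ell k}(t)^2\gtrsim P_\ell$.

Each group has $N'$ clients of each type $p\in[d]$. A client $i$ of type $p$ has coefficients $\xi^i_{\ell k}\in[-1,1]$ and the following objective on $\mathbb R^d$:

$$
f_t^i(x)=\frac\mu2\|x\|^2+\frac L4\sum_{p'=1}^d(|x_{p'}|-r)_+^2+\alpha Lr^2\sum_{\ell,k}4^\ell\xi^i_{\ell k}\psi_{\ell k}(t)\,\beta\Big(\frac{x_p}{2^\ell r}\Big).
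$$

For small $\alpha$, the last sum has three properties.

- **Curvature.** Level $\ell$ has a nonzero second derivative only where $2^\ell r<|x_p|<2^{\ell+1}r$. These regions are disjoint, and on each the second derivative is at most $L/4$ in absolute value. So all curvatures of $f_t^i$ lie in $[\mu,\mu+3L/4]\subseteq[\mu,L]$.
- **Size.** Its absolute value is $O(\alpha\varepsilon P)\le h/2$.
- **Drift.** It changes per event by $O(\alpha\varepsilon)\sum_\ell|\beta(x_p/(2^\ell r))|\le\varepsilon$, because $|\beta(z)|\lesssim|z|\mathbf 1_{|z|\le2}$.

Let representations of the same client at events $s,t$ be at distance $\min\{\Delta,\delta|t-s|\}$. Put different clients of one group at distance $\Delta$, and different groups at distance $\bar\Delta+\Delta$. This is a metric, it does not depend on the coefficients, and Assumption 1 holds. Moreover $E_0=0$.

**The prior.** For each index $j=(g,p,\ell,k)$, where $g$ is a group, draw $v_j$ independently with density

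$$
\nu_j(v)=2^\ell\cos^2(\pi2^\ell v/2),\qquad|v|\le2^{-\ell}.
$$

Its Fisher information is $\pi^24^\ell$. Given $v$, draw all coefficients independently. For a client of group $g$ and type $p$, the coefficient $\xi^i_{\ell k}$ has density proportional to $e^{v_j\xi-\xi^2/2}$ on $[-1,1]$.

Call its mean $m(v_j)$. Then $m(0)=0$. The derivative $m'$ is the variance, so $1\lesssim m'\le1$ on $[-1,1]$.

**Reduction to estimation.** Let $\bar F_t^g$ be the group objective with each coefficient replaced by its mean given $v$. Its expected sup-distance from the actual group objective is $O(h/\sqrt{N'})$. Our bound below does not depend on $N'$, so for large $N'$ it suffices to bound gaps for $\bar F_t^g$.

On $[-r,r]^d$ we have $\bar F_t^g(x)=\frac\mu2\|x\|^2+\langle s_t^g,x\rangle$, where

$$
s^g_{t,p}=\frac{\alpha Lr}d\sum_{\ell,k}2^\ell m(v_{gp\ell k})\psi_{\ell k}(t),\qquad|s^g_{t,p}|\le\frac{2\alpha LrH}d<\mu r .
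$$

Thus the minimizer is $-s_t^g/\mu$. By strong convexity, the reported model $x_t^g$ has gap at least $\|\mu x_t^g+s_t^g\|^2/(2\mu)$.

Let $\hat m_j$ be the coefficient of the sequence $(-\mu x^g_{t,p})_t$ along $(\alpha Lr2^\ell/d)\psi_{\ell k}$, clipped to $[-1,1]$. Bessel's inequality gives

$$
\sum_{g,t}\text{gap}\gtrsim\sum_j\omega_j^2(\hat m_j-m(v_j))^2,\qquad\omega_j=\frac{\sqrt{\kappa\varepsilon}\,P_\ell}d,\qquad\sum_j\omega_j=KHP\sqrt{\kappa\varepsilon}. \tag{13}
$$

**Bounding the information.** Let $\mathcal T$ be the transcript through the end of the window. Define

$$
W_j=\frac{\nu_j'(v_j)}{\nu_j(v_j)}+X_j,\qquad X_j=\sum_i\mathbb E\big[\xi^i_{\ell k}-m(v_j)\mid v,\mathcal T\big],
$$

where the sum is over clients of group $g$ and type $p$. This is the conditional expectation, given $(v,\mathcal T)$, of the derivative in $v_j$ of the joint log-density of $(v,\xi)$.

The estimator $\hat m_j$ is a function of $\mathcal T$, which is a function of $\xi$ alone, and $\nu_j$ vanishes at its endpoints. Integration by parts in $v_j$ therefore gives

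$$
\mathbb E[(\hat m_j-m(v_j))W_j]=\mathbb E\,m'(v_j)\gtrsim1. \tag{14}
$$

Calls before the window reveal nothing. Each of the at most $KnP$ calls inside it reveals one linear functional of one vector $\xi^i$, chosen from the earlier answers. By induction, given $v$ and the answers so far, the vectors $\xi^i$ remain independent. Each has its original density restricted to an affine subspace and renormalized, or is a point mass.

As answers are revealed, $(X_j)_j$ evolves as a martingale starting at zero. Each increment is the change in one client's conditional mean. Lemma 8 thus gives $\sum_j\mathbb EX_j^2\le6KnP$.

The total prior information satisfies

$$
\sum_j\pi^24^\ell\lesssim KdHP/w_0\lesssim KnP,
$$

because $dH\le2\kappa\Lambda^2\le2nw_0$. Hence $\sum_j\mathbb EW_j^2\lesssim KnP$.

Multiply (14) by $\omega_j$, sum over $j$, and apply Cauchy–Schwarz. With (13), this gives

$$
\frac1{KP}\,\mathbb E\sum_{g,t}\text{gap}\gtrsim\frac1{KP}\cdot\frac{(KHP)^2\kappa\varepsilon}{KnP}=\frac{\kappa\varepsilon H^2}n .
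$$

Some instance and some event in the window attain at least this average.

**The noise term.** Assume $\sigma>0$, and let $\lambda$ be the minimum in the theorem. Now put $r=\sqrt{\lambda/\mu}$ and $P=4\lceil\lambda/\varepsilon\rceil$. All clients of group $g$ share the objective

$$
f_t^g(z)=\mu z^2+\alpha\lambda v_g\,\psi((t-T)/P)\,\beta(z/r),\qquad z\in\mathbb R .
$$

The $v_g$ are independent with density $\cos^2(\pi v/2)$ on $[-1,1]$. The oracle adds Gaussian noise of variance $\sigma^2$.

For small $\alpha$, the curvature lies in $[\mu,3\mu]$ and the drift is at most $\varepsilon$. Use the distance $\delta|t-s|$ within a group, and add $\bar\Delta+\lambda/\theta$ between groups. Then Assumption 1 holds and $E_0=0$.

The minimizer is $-\alpha rv_g\psi((t-T)/P)/2$. As in (13), there are estimators $\hat v_g\in[-1,1]$ with

$$
\sum_{g,t}\text{gap}\gtrsim\lambda P\sum_g(\hat v_g-v_g)^2 .
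$$

Let $W_g$ be the derivative in $v_g$ of the joint log-density of $v$ and the transcript. Integration by parts gives $\mathbb E[(\hat v_g-v_g)W_g]=1$. Each call in the window adds a martingale increment of second moment $O(\mu\lambda/\sigma^2)$ to $(W_g)_g$. Since $P\lambda\le8\sigma^2/(\mu n)$,

$$
\sum_g\mathbb EW_g^2\lesssim K+KnP\mu\lambda/\sigma^2\lesssim K .
$$

Cauchy–Schwarz gives $\sum_g\mathbb E(\hat v_g-v_g)^2\gtrsim K$, so the average error is $\gtrsim\lambda$. ∎

**Proof of Proposition 4.** Take smooth functions $A,\tau:\mathbb R\to[0,1]$. Let $A(0)=0$ and $A=1$ outside $[-1,1]$. Let $\tau$ have compact support, equal 1 on $[-1,1]$, and satisfy $|\tau'|\le1/2$. Start at the origin, and consider two clients

$$
f_\pm(x,z)=\tfrac12\big(z\pm A(x-x^\circ)\tau(z)\big)^2 .
$$

Both have minimum zero and bounded Hessians, and their difference is bounded. Since $(\partial_zf_\pm)^2\ge f_\pm/2$, both are $\frac14$-PL.

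Their average is $\frac12(z^2+A(x-x^\circ)^2\tau(z)^2)$. It has minimum zero, but is at least $1/2$ whenever $|x-x^\circ|\ge1$.

Run the algorithm through event $t$ with $A\equiv1$. It queries and reports boundedly many points. If $x^\circ$ is uniform on a long enough interval, then with probability at least $1/2$ all these points have $|x-x^\circ|>1$. In that case the run on the true instance is identical, and its gap is at least $1/2$.

Finally, replace $f_\pm$ by $\lambda f_\pm(2\sqrt{\mu/\lambda}\,\cdot)$, where $\lambda$ is a small constant times $h$, and put the two representations at distance $\Delta$. The clients are then $\mu$-PL, $O(\mu)$-smooth and within $h$ of each other. We have $E_0\lesssim h$, and the expected gap is at least $\lambda/4$. ∎
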